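# The Fourth-Root Regret Bound for the F-measure Is Optimal in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-label prediction with missing labels in a rank-$r$ logistic model with $d$ features, $L$ labels and scores bounded by $\gamma$. Performance is measured by a non-decomposable metric such as $F_1$. Let $\varepsilon=r(d+L)/m_+$, where $m_+$ is the expected number of observed positive labels. Exhaustive search has regret $\tilde O(\varepsilon^{1/2})$. We show that a convex program has regret $\tilde O(\gamma\varepsilon^{1/4})$ for arbitrary features and sampling, including positive-unlabeled data. Our main result is that no polynomial-time algorithm improves the exponent $1/4$ for $F_1$, even when labels are missing uniformly at random and any polynomial dependence on $r$ and $\gamma$ is allowed. The lower bound assumes that random sparse linear equations are hard to refute. Under the large-field form of this assumption, a better exponent costs a factor exponential in $\gamma$. Under the same form, there are noise-free problems of rank five with $(d+L)^{1+c}$ observed positives on which exhaustive search attains $F_1\to1$ and an efficient learner attains $F_1\to0$.

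## 1 Introduction

In tagging and recommendation, an instance usually has a few relevant labels among very many, and most labels are never inspected. Because positives are rare, predictions are scored by metrics like $F_1$. Because labels are missing, information is shared between them through a low-rank model.

Jain and Natarajan (2016) analyzed these two aspects together. They fit a trace-norm regularized model to the observed entries $\Omega$ and threshold it. The main term of their regret bound is $(rL/|\Omega|)^{1/4}$, whereas counting parameters suggests a square root. The bound also carries a factor exponential in $\gamma$, and the reciprocal of the metric's denominator. If these are treated as constants, smoothness of the logistic loss improves the main term to a square root. But when only a fraction $p$ of the labels is positive, $e^\gamma\ge 1/p-1$, and the denominator of $F_1$ can be of order $p$. Both factors are therefore large in the regime that motivates $F_1$.

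We ask what regret an efficient algorithm can guarantee in that regime. The table gives the answer up to logarithms. Its last column is conditional on Assumption 1 below, and applies to every polynomial-time algorithm, whatever the form of its predictions.

| Setting | Unlimited time | Efficient upper bound | Efficient lower bound |
|---|---|---|---|
| $F_1$, uniform sampling, $r,\gamma=O(\log L)$ | $\varepsilon^{1/2}$ | $\varepsilon^{1/4}$ | $\varepsilon^{1/4}$ (Theorem 2) |
| $F_1$, uniform sampling, no noise, $r=5$ | $\varepsilon^{1/2}$ | – | $1-o(1)$ with $\varepsilon\to0$ (Theorem 3) |
| Accuracy, any sampling, $\gamma=1$, fixed $r\ge2$ | $\varepsilon^{1/2}$ | $\varepsilon^{1/4}$ | $\varepsilon^{1/4+1/(4r)}$ (Theorem 4) |

The three lower bounds come from one construction (Lemma 1). It hides many arbitrary bits per label in a model of very small rank. It also keeps all scores nearly as small as the upper bound permits, which is what makes the exponent sharp.

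**Related Work.** Optimality of thresholding for multi-label linear-fractional metrics is due to Koyejo et al. (2015). For one-bit matrix completion, Davenport et al. (2014) and Cai and Zhou (2013) obtain the slow likelihood rate that corresponds to fourth-root regret. Foygel et al. (2011) and Ledent et al. (2021) obtain slow rates under arbitrary sampling, the latter with features. Efficient fast rates are known under regularity conditions on the design and, for logistic models, a lower bound on curvature (Lafond, 2015; Ding et al., 2026; Yang and Ma, 2026). Our upper bounds adapt standard tools to rare labels. The lower bounds are the main contribution.

Hardt et al. (2014) prove hardness of matrix completion for algorithms that must output a low-rank matrix. Zhang et al. (2014) prove a computational gap in sparse regression for algorithms that must output a sparse vector. Bairaktari et al. (2022) give a conditional separation for multi-task learning of a specially constructed class, and Barak and Moitra (2016) relate tensor completion to refutation. None of these determines a regret exponent in the present model.

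We follow Daniely et al. (2014) in turning a learner into a refutation algorithm. Daniely (2016) and Alman and Williams (2017) exploit the fact that parity agrees with a lower-degree polynomial on most inputs. Correcting sparse errors by a low-rank term is an idea of Jain, Lin and Sahai (2021). We add an approximation whose errors are as small as their frequency allows, and we let each label choose among several such approximations.

## 2 Problem Setup and Background

The rows of a known matrix $X\in\mathbb Q^{n\times d}$ are the instances. The scores are $Z^*=XW^*$, where $W^*\in\mathbb R^{d\times L}$ is unknown and has rank at most $r$. Label $j$ of instance $i$ is positive with probability $\eta_{ij}$. We use two models.

1. **Logistic:** $\eta_{ij}=\sigma(Z^*_{ij})$, where $\sigma(z)=1/(1+e^{-z})$, all $|Z^*_{ij}|\le\gamma$, and $\gamma\ge1$.
2. **Noise-free:** $\eta_{ij}=\mathbf 1[Z^*_{ij}\ge0]$, with no bound on the scores.

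We draw $m=|\Omega|$ independent triples $(i,j,y)$ with $(i,j)\sim\pi$ and $y\sim\mathrm{Ber}(\eta_{ij})$. The learner sees $(i,j,\tilde y)$, where each positive $y$ is changed to $0$ independently with a known probability $\rho<1$. Ordinary missing labels correspond to $\rho=0$, positive-unlabeled (PU) learning to $\rho>0$, and collaborative filtering to $X=I$. Put

$$\bar\rho=1-\rho,\qquad p=\mathbb E_\pi\eta_{ij}>0,\qquad m_+=\bar\rho\,pm,\qquad \varepsilon=\frac{r(d+L)}{m_+}.$$

A *learner* is a randomized algorithm that maps $X,L,r,\gamma,\rho$ and the sample to a matrix $\hat Y\in\{0,1\}^{n\times L}$. It is *efficient* if its running time is polynomial in $L$ and the input length.

**Metrics.** We consider micro-averaged linear-fractional metrics

$$\Psi(\hat Y)=\frac{\mathbb E\,a(\hat Y_{ij},y)}{\mathbb E\,b(\hat Y_{ij},y)},\qquad 0\le a\le b\le1,\qquad b(0,1),\,b(1,1)\ge\kappa>0. \tag{1}$$

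The regret of $\hat Y$ is $\Psi^*-\Psi(\hat Y)$, where $\Psi^*=\max\Psi$. The denominator is at least $\kappa p$, which may tend to zero.

**Example metrics.** For $F_1$, take $a(h,y)=hy$ and $b(h,y)=(h+y)/2$. For the Jaccard index, take $a=hy$ and $b=\max(h,y)$. For accuracy, take $a=\mathbf 1[h=y]$ and $b=1$.

Let $\mathrm{Thr}(Z)$ be the set of at most $2(nL+1)$ matrices obtained by thresholding $Z$ or $-Z$. Some member of $\mathrm{Thr}(Z^*)$ is optimal. Indeed, every maximizer of $\mathbb E[a-\Psi^*b]$ is optimal. This expectation can be maximized entry by entry, and the gain from predicting $1$ is affine in $\eta_{ij}$.

**The hardness assumption.** Consider systems of $M$ equations $\sum_{l=1}^K\alpha_lz_{i_l}=\beta$ in $N$ variables over $\mathbb F_q$, with distinct indices and nonzero coefficients. In a *random* system the equations are independent and uniform. A system is *nearly satisfiable* if some $z$ violates at most $N^{-\delta}M$ equations. A *refuter* is a randomized $\mathrm{poly}(M)$-time algorithm that, for large $N$, accepts every nearly satisfiable system with probability at least $3/4$ and accepts a random system with probability $o(1)$.

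**Assumption 1.** *For some $\delta>0$, at least one of the following families, indexed by $u\to\infty$, has no refuter.*

- **(A)** $q=2$, $N=2^u$, $K=5u$ and $M=\lceil N^{0.41K}\rceil$.
- **(B)** $q=2^u$, $N=q^2$, $K$ is some fixed multiple of $15$, and $M=\lceil(Nq)^{0.47K}\rceil$.

Form (A) is a low-noise random XOR assumption in the line of Feige (2002), Alekhnovich (2003), Applebaum et al. (2010) and Daniely (2016). Form (B) is its less studied analogue over large fields.

Known efficient refutations need about $N(Nq)^{K/2-1}$ equations (Raghavendra et al., 2017; Kocurek and Manohar, 2025). This is polynomially more than either family supplies. Sum-of-squares lower bounds support that threshold (Kothari et al., 2017; Kocurek and Manohar, 2025). For small $\delta$, low-noise attacks of the kind given by Chen et al. (2025) take time $\exp(N^{\Omega(1)})$. The recent attacks of Błasiok et al. (2026) and Zhang and Zhu (2026) use specially designed supports, so they do not apply to random systems.

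Decreasing $\delta$ weakens the assumption, so we take $\delta\le0.03$. In all lower bounds,

$$G=\text{the largest power of two not exceeding }N^{\delta/3},\qquad L=\lfloor M/(2G)\rfloor .$$

Thus $G=2^{\Theta(\sqrt{\log L})}$ under (A), and $G=L^{\Theta(1)}$ under (B). In both cases $G$ outgrows every power of $\log L$. The letters $c,C$ denote positive constants that may change from line to line.

## 3 Algorithm

We use the estimate-then-threshold scheme with a max-norm constraint on the scores. The max norm $\|Z\|_{\max}$ is the minimum of $\max_i\|U_i\|_2\max_j\|V_j\|_2$ over factorizations $Z=UV^\top$, where $U_i,V_j$ denote rows. It is at most $\sqrt{\operatorname{rank}Z}\,\max_{ij}|Z_{ij}|$ (Linial et al., 2007). Hence, in the logistic model, $Z^*$ belongs to

$$\mathcal K=\Big\{Z=XW:\ \max_{ij}|Z_{ij}|\le\gamma,\ \ \|Z\|_{\max}\le\gamma\sqrt r\Big\}.$$

Estimate the numerator of (1) by the sample mean of

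$$a(\hat Y_{ij},0)+(\tilde y/\bar\rho)\big(a(\hat Y_{ij},1)-a(\hat Y_{ij},0)\big),$$

and estimate the denominator likewise. Both estimates are unbiased. Let $\hat\Psi$ be their ratio, or $0$ if the second is not positive.

> **Algorithm 1.** Let $\phi(z)=\ln(1+e^z)$.
> 1. On the first half of the sample, find $\hat Z\in\mathcal K$ minimizing the mean of $\phi(Z_{ij})-\tilde yZ_{ij}/\bar\rho$ to within $1/m$.
> 2. On the second half, maximize $\hat\Psi$ over $\mathrm{Thr}(\hat Z)$ and return the maximizer.

The set $\mathcal K$ is bounded and semidefinite representable. It contains a unit Frobenius ball of the subspace $\{XW\}$. The ellipsoid method therefore performs Step 1 in polynomial time.

## 4 Analysis: Regret Bounds

### 4.1 Upper bounds

Both upper bounds hold for every $X$, $\pi$, $\rho$ and every metric (1). The first is the counting argument of Srebro et al. (2004), and serves as a benchmark.

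**Proposition 1.** *In either model, maximize $\hat\Psi$ over all thresholdings of matrices $XW$ with $\operatorname{rank}W\le r$. With probability at least $0.9$, the regret is at most $C_\kappa\sqrt{\varepsilon\ln(3nL)}$.*

**Theorem 1.** *In the logistic model, with probability at least $0.9$, Algorithm 1 has regret at most*
$$C_\kappa\,\gamma\,\varepsilon^{1/4}\ln(3mndL).$$

Rarity of the labels enters only through $m_+$ and $\gamma$, and no factor is exponential in $\gamma$. The proofs are in Appendix A.

### 4.2 Lower bounds

Here $\rho=0$, and the learner may also be given $\pi$. The results carry over to any fixed $\rho<1$, since PU data can be simulated from ordinary data.

#### 4.2.1 Uniformly missing labels

**Theorem 2 (Main Result 1).** *Under Assumption 1, for every efficient learner there are infinitely many $L$ with the following property. For every integer $m\in[L^2,GL^2]$, there is a logistic problem with uniform $\pi$ and*
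$$n\le L^{C},\qquad d\le CL,\qquad r,\gamma\le C\ln L,\qquad \tfrac1{3L}\le p\le\tfrac1L,$$
*on which, with probability at least $0.9$, the learner's $F_1$-regret is at least*
$$\frac{c}{\ln L}\Big(\frac L{m_+}\Big)^{1/4}\ \ge\ \frac{c'\,\varepsilon^{1/4}}{(\ln L)^{5/4}}.$$

In these problems each instance has $O(1)$ positive labels on average, as in extreme classification. Taking $m=GL^2$ gives $\varepsilon=O(\ln L/G)$, and hence the following.

**Corollary 1.** *Let $\alpha>1/4$. Under Assumption 1, no efficient learner guarantees $F_1$-regret*
$$\mathrm{poly}\big(r,\gamma,\ln(mndL)\big)\cdot\varepsilon^{\alpha}$$
*with probability $1/2$ on all logistic problems with uniform $\pi$. Under (B), this remains true if the bound is multiplied by $e^{c\gamma}$, for some $c>0$ depending on $\alpha,\delta,K$.*

**Remark 1 (The exponential factor).** Fast rates for low-rank logistic models usually contain a factor $e^{\Theta(\gamma)}$ that comes from the curvature of the loss. Proposition 1 shows that $F_1$-regret does not need this factor statistically. Corollary 1 shows that, under (B), efficient learners need it.

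**Proof Outline for Theorem 2.** The main step converts a system of equations and a message into feature vectors. If the system is random, the vectors reveal nothing about the message. If it is nearly satisfiable, a low-rank model reads the message exactly.

**Lemma 1 (Encoding).** *Let $g,T$ be powers of two and let $k$ be a positive integer, with*
$$2g\le T\le G,\qquad k\le G,\qquad (g/T)^k\le1/g .$$
*For large $u$, a randomized polynomial-time algorithm maps a system from (A) or (B) and a message $\mu\in\{\pm1\}^{L\times g}$ to integer vectors $x_{je}$, for $j\in[L]$ and $e\in[g]$, of dimension at most $CL$, such that:*

1. *For a random system, the law of the output does not depend on $\mu$.*
2. *For a nearly satisfiable system, with probability $1-o(1)$ there are vectors $w_1,\dots,w_L$ spanning at most $k+1$ dimensions with*
$$\langle x_{je},w_j\rangle=\mu_{je}\ \text{ for all }j,e,\qquad \sum_{e=1}^g|\langle x_{je},w_{j'}\rangle|\le T\ln L\ \text{ for all }j,j'.$$

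Take $T=2g$ and ignore logarithms. Mix the $g$ vectors of each label by a Hadamard matrix and divide by $T$. All scores are now at most $1$, while each label has scores of order $g^{-1/2}$ on its own instances. Observing those instances $g^2$ times per label reveals little about $\mu$. Yet any learner with regret well below $g^{-1/2}=(g^2)^{-1/4}$ produces predictions correlated with $\mu$, and so distinguishes the two kinds of system.

To make the sampling uniform, we add $O(\log L)$ features that make every label negative outside its own instances. Since $F_1$ ignores true negatives, the regret is not diluted. Appendices B and C contain the full proofs.

#### 4.2.2 Noise-free labels

Without a bound on the scores, the separation becomes total.

**Theorem 3 (Main Result 2).** *Under Assumption 1, for every efficient learner and infinitely many $L$, there are a sample size $m$ and a noise-free problem with uniform $\pi$ and*
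$$r=5,\qquad n\le L^2,\qquad d\le CL,\qquad m_+\ge G^{1/5}L,$$
*on which the learner has $F_1\le G^{-1/10}$ with probability at least $0.9$.*

On the same problems, the estimator of Proposition 1 attains $F_1=1-o(1)$. Under (B), the number of observed positives exceeds the number of parameters by a polynomial factor.

#### 4.2.3 Non-uniform sampling

If $\pi$ is arbitrary, neither rare labels nor large scores are needed.

**Theorem 4.** *Fix $r\ge2$. Under Assumption 1, for every efficient learner there are infinitely many $L$ with the following property. For every integer $m\in[L,GL]$, there is a logistic problem of rank at most $r$, with $\gamma=1$, $n\le L^C$ and $d\le CL$, on which, with probability at least $0.9$, the learner's accuracy regret is at least*
$$\frac{c_r}{\ln L}\Big(\frac Lm\Big)^{\frac14+\frac1{4r}} .$$

Thus no exponent above $1/4$ holds for all constant ranks, whatever dependence on $r$ is allowed.

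## 5 Conclusions

Under Assumption 1, the optimal polynomial-time regret exponent for $F_1$ in the low-rank logistic model is $1/4$, although $1/2$ is statistically attainable. The lower bounds cover $m_+/L$ up to order $G$, which is a small power of $L$ under (B). They use specially constructed features. They therefore leave open the case of well-conditioned sub-Gaussian features, and the case $X=I$.

## Appendix A. Proofs of the Upper Bounds

### A.1 Proof of Proposition 1

**Lemma 2.** *Let $\mathcal H$ be a fixed finite set of prediction matrices. With probability at least $0.99$, a maximizer of $\hat\Psi$ over $\mathcal H$ has*
$$\Psi\ge\max_{\mathcal H}\Psi-C_\kappa\sqrt{\ln(3|\mathcal H|)/m_+}.$$

*Proof.* Put $\ell=\ln(3|\mathcal H|)$. Since $\Psi\in[0,1]$, we may assume that $\ell/m_+$ is below a small constant depending on $\kappa$.

Fix $\hat Y\in\mathcal H$. Write $\Psi=A/B$, and let $\hat A,\hat B$ be the estimates of Section 3. Their summands have absolute value at most $2/\bar\rho$. Their second moments are at most
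$$2\,\mathbb E\,b(\hat Y_{ij},0)+2p/\bar\rho\ \le\ 2(B+p)+2p/\bar\rho\ \le\ 6B/(\kappa\bar\rho),$$
because $B\ge\kappa p$. Bernstein's inequality and a union bound give, for all $\hat Y\in\mathcal H$,
$$|\hat A-A|,\ |\hat B-B|\ \le\ C\Big(\sqrt{\tfrac{B\ell}{\kappa\bar\rho m}}+\tfrac{\ell}{\bar\rho m}\Big)\ \le\ C_\kappa B\sqrt{\ell/m_+}\ \le\ B/2 .$$
The claim follows from $\hat\Psi-\Psi=\big((\hat A-A)-\Psi(\hat B-B)\big)/\hat B$. ∎

Any $s$ quadratic polynomials in $P$ real variables take at most $(Cs)^P$ sign patterns (Warren, 1968). Apply this to the $nL$ entries of $XUV^\top$ minus a threshold, with $P=r(d+L)+1$. The resulting family contains an optimal prediction, so Lemma 2 proves Proposition 1. ∎

### A.2 Proof of Theorem 1

The next lemma uses the smoothed weighting of Foygel et al. (2011).

**Lemma 3.** *For any entries $(i_e,j_e)_{e\le s}$ and independent uniform signs $\epsilon_e$,*
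$$\mathbb E\sup_{Z\in\mathcal K}\Big|\sum_e\epsilon_eZ_{i_ej_e}\Big|\le\gamma\sqrt{2rs(d+L)\ln(d+L)} .$$

*Proof.* Consider the matrix with rows $X_{i_e}$. Take an orthonormal basis of its column space, and let $f_e$ be the rows of the basis matrix. Then $\sum_ef_ef_e^\top=I$ and $\sum_e\|f_e\|^2\le d$. With $\mathbf e_j$ a standard basis vector, put
$$n_j=1+\sum_{e:j_e=j}\|f_e\|^2,\qquad S=\sum_e\epsilon_ef_e\mathbf e_{j_e}^\top/\sqrt{n_{j_e}} .$$
Both $\mathbb ESS^\top$ and $\mathbb ES^\top S$ are at most the identity. A $d_1\times d_2$ Rademacher series with this property has expected operator norm at most $\sqrt{2\ln(d_1+d_2)}$ (Tropp, 2015, Theorem 4.1.1).

Write $Z\in\mathcal K$ as $UV^\top$ with $\|U_i\|\le\gamma\sqrt r$ and $\|V_j\|\le1$. After projecting the rows of $U$ onto the row span of $V$, we have $U=Z(V^\top)^+$. The columns of $U$ then lie in the column space of $X$. Hence $U_{i_e}=A^\top f_e$ for a matrix $A$ with $\|A\|_F^2=\sum_e\|U_{i_e}\|^2\le s\gamma^2r$.

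Let $\tilde V$ have rows $\sqrt{n_j}V_j$, so that $\|\tilde V\|_F^2\le d+L$. The sum in the lemma equals $\langle S,A\tilde V^\top\rangle$. Its absolute value is at most $\|S\|_{\rm op}\|A\|_F\|\tilde V\|_F$. ∎

Put $\Lambda=\ln(3mndL)$ and $\xi=\gamma\sqrt\varepsilon\Lambda^2$. The claimed bound is $C_\kappa\sqrt{\gamma\xi}$, so we may assume $\gamma\xi\le1$. Note that $1/m\le r(d+L)/m\le p\varepsilon$. Also $0\le\phi(z)\le\min\{2\gamma,4\gamma\sigma(z)\}$ on $[-\gamma,\gamma]$.

Let $\hat{\mathbb E}$ denote the mean over the first half of the sample. For large enough $C$, each of the following holds with probability at least $0.99$.

(a) $\sup_{Z\in\mathcal K}|(\hat{\mathbb E}-\mathbb E)\,\tilde yZ_{ij}|/\bar\rho\le Cp\xi$. To see this, symmetrize and apply Lemma 3 to the entries with $\tilde y=1$. Their expected number is at most $m_+$. The expected supremum is thus at most $C\gamma p\sqrt{\varepsilon\Lambda}$, and Markov's inequality applies.

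(b) $\hat{\mathbb E}\tilde y/\bar\rho\le Cp$, by Markov's inequality.

(c) $(\hat{\mathbb E}-\mathbb E)\phi(Z^*_{ij})\le C\gamma\sqrt{p/m}\le Cp\xi$, by Chebyshev's inequality.

(d) For all $Z\in\mathcal K$,
$$(\mathbb E-\hat{\mathbb E})\phi(Z_{ij})\le C\Big(\xi\sqrt{p\,\hat{\mathbb E}\phi(Z_{ij})}+p\xi^2\Big).$$

For (d) we use Theorem 1 of Srebro et al. (2010). It concerns a nonnegative loss with $1$-Lipschitz derivative, bounded by $b_0$ on a class whose worst-case normalized Rademacher complexity on $s$ points is $\mathfrak R$. With probability $0.99$, every member of the class with empirical risk $\hat R$ has risk at most
$$\hat R+C\big(v\sqrt{\hat R}+v^2\big),\qquad v=\mathfrak R\ln^{3/2}s+\sqrt{b_0/s}.$$
Here $b_0=2\gamma$, and Lemma 3 gives $v\le C\xi\sqrt p$.

Near-optimality of $\hat Z$, together with (b) and (c), gives
$$\hat{\mathbb E}\phi(\hat Z_{ij})\le\hat{\mathbb E}\phi(Z^*_{ij})+2\gamma\,\hat{\mathbb E}\tilde y/\bar\rho+1/m\le C\gamma p .$$
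Let $\hat\eta=\sigma(\hat Z)$. The excess of the population objective at $\hat Z$ over its value at $Z^*$ is $D=\mathbb E_\pi\mathrm{KL}(\eta_{ij}\|\hat\eta_{ij})$. By (a), (c) and (d), $D\le Cp\gamma\xi$. Since $\mathbb E(\sqrt{\hat\eta}-\sqrt\eta)^2\le D$, Cauchy–Schwarz yields
$$\mathbb E|\hat\eta-\eta|\le\sqrt D\,(2\sqrt p+\sqrt D)\le Cp\sqrt{\gamma\xi}.$$

Let $\Psi'=A'/B'$ be the metric computed with $\hat\eta$ in place of $\eta$. For every prediction,
$$|\Psi-\Psi'|=\frac{|(A-A')-\Psi'(B-B')|}{B}\le\frac{2\,\mathbb E|\hat\eta-\eta|}{\kappa p}. \tag{2}$$
The set $\mathrm{Thr}(\hat Z)$ contains a maximizer of $\Psi'$, which has regret at most $C_\kappa\sqrt{\gamma\xi}$ by (2). By Lemma 2, Step 2 loses at most a further $C_\kappa\sqrt{\varepsilon\Lambda}\le C_\kappa\sqrt{\gamma\xi}$. ∎

## Appendix B. Proof of the Encoding Lemma

We use Varshamov's construction. For every integer $s\le t/40$, a binary linear code of length $t$, dimension $s$ and distance at least $0.4t$ can be found in time $2^{O(t)}$. One adds generators greedily, which is possible because a Hamming ball of radius $0.4t$ has at most $2^{0.971t}$ points.

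**Step 1: heads, tails and atoms.** Split each left-hand side into a *head*, consisting of its first terms, and a *tail* $\tau\in\mathbb F_q^N$. Write the tail as a sum of $t$ vectors, called *atoms*.

- In (A), the head has $2K/5$ terms. The atoms are the remaining $t=3u$ terms.
- In (B), the head has $7K/15$ terms. Fix a basis of $\mathbb F_q$ over $\mathbb F_2$. Split each remaining term into $u$ atoms, one for each binary digit of its coefficient. Some atoms may be zero, and $t=8Ku/15$.

For $c\in\mathbb F_2^t$, let $\tau[c]$ be the sum of the atoms selected by $c$. In characteristic two, the map $c\mapsto\tau[c]$ is additive, and $\tau+\tau[c]$ is the sum of the unselected atoms.

Fix $c$ of weight at least $0.4t$. Counting over all possible equations, and using $G\le N^{0.01}$, gives the following bounds.

| | Number of heads, at most | Values of $\tau+\tau[c]$, at most | $L/G^2$, at least |
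|---|---|---|---|
| (A) | $N^{0.4K}$ | $N^{0.6t}=N^{0.36K}$ | $N^{0.41K-0.03}/4$ |
| (B) | $q^{1.4K}$ | $N^{8K/15}2^{0.6t}\le q^{1.39K}$ | $q^{1.41K-0.06}/4$ |

For large $u$, both counts are therefore at most $L/G^2$.

**Step 2: batches.** Sort the equations by head, and cut each class into batches of $G$ equations. At most $GL$ equations are left over, so there are at least $L$ batches. Keep $L$ batches, and $g$ equations in each. Make these choices from the left-hand sides alone. Batch $j$ will serve label $j$.

Fix a nontrivial additive character $\chi:\mathbb F_q\to\{\pm1\}$. Let equation $e$ of batch $j$ have tail $\tau_{je}$ and right-hand side $\beta_{je}$. Put $s_{je}=\chi(\beta_{je})$.

**Step 3: the vectors.** Since $\log_2T\le0.02u\le t/40$, we can construct a linear code $\mathcal C\subset\mathbb F_2^t$ with $T$ words and distance at least $0.4t$. This takes time $2^{O(t)}\le\mathrm{poly}(M)$. Let
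$$\mathcal F=\{\tau_{je}+\tau_{je}[c]:\ j\in[L],\ e\in[g],\ c\in\mathcal C\setminus\{0\}\}.$$
By Step 1, $|\mathcal F|\le TL/G^2\le L/G$.

For each $j,e$ and each $l\in[k]$, draw an independent uniform character $\omega^l_{je}:\mathcal C\to\{\pm1\}$. Set
$$x^l_{je}=-\sum_{c\in\mathcal C\setminus\{0\}}\omega^l_{je}(c)\,\mathbf e_{\tau_{je}+\tau_{je}[c]}\ \in\mathbb Z^{\mathcal F}.$$
Also draw independent uniform vectors $\psi_j\in\{\pm1\}^R$, where $R=\lceil C_0L/g\rceil$ and $C_0$ is a large constant. The output is
$$x_{je}=\mu_{je}s_{je}\,\big(x^1_{je},\dots,x^k_{je},\ \psi_j\otimes\mathbf e_e\big).$$
Its dimension is $k|\mathcal F|+Rg\le CL$.

The message and the right-hand sides enter only through the products $\mu_{je}s_{je}$. For a random system, conditionally on the left-hand sides, these are independent uniform signs for every $\mu$. This proves part 1.

**Step 4: most labels.** Now let $z$ violate at most $N^{-\delta}M\le 4L/G^2\le L/G$ equations. Define $\zeta\in\{\pm1\}^{\mathcal F}$ by $\zeta_f=\chi(f\cdot z)$.

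The map $c\mapsto\chi(\tau_{je}[c]\cdot z)$ is a character of $\mathcal C$. Call $(j,e,l)$ *bad* if it equals $\omega^l_{je}$. These events are independent, and each has probability $1/T$. Orthogonality of characters gives
$$\langle x^l_{je},\zeta\rangle=-\chi(\tau_{je}\cdot z)\sum_{c\ne0}\omega^l_{je}(c)\chi(\tau_{je}[c]\cdot z)=\chi(\tau_{je}\cdot z)\big(1-T\cdot\mathbf 1[(j,e,l)\text{ bad}]\big). \tag{3}$$

Call label $j$ *regular* if $z$ satisfies its $g$ equations and, for some $l$, none of the triples $(j,e,l)$ with $e\in[g]$ is bad. For such $j$, let $b_j$ be $\chi$ applied to the value of the batch's common head at $z$. Let $w_j$ equal $b_j\zeta$ in block $l$, and zero elsewhere. Since $s_{je}=b_j\chi(\tau_{je}\cdot z)$, equation (3) gives
$$\langle x_{je},w_j\rangle=\mu_{je}s_{je}^2=\mu_{je}.$$
These vectors span at most $k$ dimensions.

For fixed $(j,l)$, the number of bad triples is binomial with mean at most $1/2$. It reaches an integer $s$ with probability at most $1/s!$. With probability $1-o(1)$, all $kL$ of these numbers are thus at most $\frac12\ln L$. By (3), for every $j$ and every regular $j'$,
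$$\sum_e|\langle x_{je},w_{j'}\rangle|\le g+\tfrac12T\ln L\le T\ln L .$$

**Step 5: the remaining labels.** Let $J$ be the set of labels that are not regular. At most $L/G$ labels have a violated equation. Each label has a bad triple in every block with probability at most $(g/T)^k\le1/g$, independently of the other labels. By Chernoff's inequality, $|J|\le3L/g$ with probability $1-o(1)$. Condition on such a $J$. It is independent of the vectors $\psi_j$.

An $R\times s$ matrix of independent signs has smallest singular value at least $\sqrt R-C\sqrt s-x$ with probability at least $1-2e^{-cx^2}$ (Vershynin, 2010, Theorem 5.39). For large $C_0$, the matrix with columns $(\psi_j)_{j\in J}$ therefore has smallest singular value at least $\sqrt R/2$ with probability $1-o(1)$.

For each $e$, let $v_e$ be the minimum-norm solution of
$$\langle\psi_j,v_e\rangle=s_{je}\qquad(j\in J).$$
Then $\|v_e\|\le2\sqrt{|J|/R}\le1$. Give every $j\in J$ the same vector
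$$w_j=\Big(0,\dots,0,\ \sum_ev_e\otimes\mathbf e_e\Big).$$
This adds at most one dimension, and $\langle x_{je},w_j\rangle=\mu_{je}$ for $j\in J$.

For $j\notin J$, the vector $\psi_j$ is independent of $v_e$. Hoeffding's inequality and a union bound give $|\langle\psi_j,v_e\rangle|\le\ln L$ for all $j,e$, with probability $1-o(1)$. Hence $\sum_e|\langle x_{je},w_{j'}\rangle|\le g\ln L$ for every $j$ and every $j'\in J$. This proves part 2. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 The common argument

Suppose one of Theorems 2–4 fails for some efficient learner. Then for every large $u$ there is an admissible sample size at which, on every problem of the stated kind, the learner beats the stated bound with probability above $0.1$. For Theorem 3 we need only the sample size chosen in Section C.3.

We build a refuter. It runs $20$ independent *trials* for each admissible $m$, of which there are at most $L^3$, and accepts if any trial accepts. A trial does the following.

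1. Draw $\mu$ and build $X$ using Lemma 1.
2. Generate a sample whose law depends only on $\mu$.
3. Run the learner and test its output against $\mu$.

Since $0.9^{20}<1/4$, two facts suffice for a contradiction. First, on a nearly satisfiable system, a trial at the good sample size accepts with probability at least $0.1-o(1)$. Second, on a random system, the total acceptance probability is $o(1)$.

We generate each observation to within $L^{-10}$ in total variation. Since $m\le L^3$, this changes the entire experiment by $o(1)$.

**Hadamard mixing.** In Theorems 2 and 4 the message $\mu$ is uniform. Let $H$ be a $g\times g$ Hadamard matrix, and put
$$\lambda=\frac1{T\lceil\ln L\rceil},\qquad \Delta=\lambda\sqrt g,\qquad \bar x_{je}=\lambda\sum_{e'}H_{ee'}x_{je'},\qquad \theta_{je}=\lambda\sum_{e'}H_{ee'}\mu_{je'} .$$
When part 2 of Lemma 1 holds,
$$\langle\bar x_{je},w_j\rangle=\theta_{je},\qquad|\langle\bar x_{je},w_{j'}\rangle|\le1\quad\text{for all }j,j',e. \tag{4}$$

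Write $\operatorname{avg}$ for the average over $(j,e)$. For each $j$, the mean of $\theta_{je}^2$ over $e$ is exactly $\Delta^2$, and $\Delta=o(1)$.

Each $\theta_{je}$ is symmetric, with second moment $\Delta^2$ and fourth moment at most $3\Delta^4$. Hölder's inequality gives $\mathbb E\max(\theta_{je},0)\ge\Delta/(2\sqrt3)$. The per-label means of $\theta$, and those of $\max(\theta,0)$, are independent across labels and bounded by $\Delta$. So, with probability $1-o(1)$,
$$|\operatorname{avg}\theta|\le\Delta/\ln L,\qquad \operatorname{avg}\max(\theta,0)\ge\Delta/4. \tag{5}$$

The trial will extract a matrix $h\in[0,1]^{L\times g}$ from the learner's output. **It accepts if $\operatorname{avg}(h\theta)>\Delta/20$.**

**Lemma 4.** *Let the observations have law $P_\mu$. Suppose some law $Q$, not depending on $\mu$, satisfies $m\,\chi^2(P_\mu\|Q)\le Lg/\ln^2L$ for every $\mu$. Then, for a random system and large $L$, the trial accepts with probability at most $e^{-L/2000}$.*

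*Proof.* By Lemma 1, $X$ is independent of $\mu$. If the observations were drawn from $Q$, then $h$ would also be independent of $\mu$. Given $h$, the quantity $\operatorname{avg}(h\theta)$ is linear in $\mu$. Its squared coefficients sum to
$$\frac{\lambda^2}{L^2g^2}\sum_j\|H^\top h_j\|^2\le\frac{\lambda^2}L .$$
By Hoeffding's inequality, the trial would accept with probability at most $e^{-Lg/800}$.

The likelihood ratio of the actual experiment to this one has second moment
$$\mathbb E_\mu\big(1+\chi^2(P_\mu\|Q)\big)^m\le e^{Lg/\ln^2L}.$$
Cauchy–Schwarz completes the proof. ∎

We take $Q$ to be the law obtained by setting $\theta=0$. For $z_0\in\{0,-\ln2\}$ we have
$$\chi^2\big(\mathrm{Ber}(\sigma(z_0+\theta))\,\big\|\,\mathrm{Ber}(\sigma(z_0))\big)\le\frac{(\theta/4)^2}{2/9}\le\theta^2. \tag{6}$$

### C.2 Proof of Theorem 2

Let $g\ge2$ be the least power of two with $4g^2\ge m/L^2$. Take $T=2g$ and $k=\log_2g$. Then $T\le4\sqrt{m/L^2}\le G$, so Lemma 1 applies. Moreover,
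$$\Delta=\frac1{\sqrt{2T}\,\lceil\ln L\rceil}\ge\frac{(L^2/m)^{1/4}}{3\lceil\ln L\rceil}. \tag{7}$$

**The problem.** Put $\ell=40\lceil\log_2L\rceil$ and $\Gamma=10\ln L$. Varshamov's construction provides tags $\mathbf t_1,\dots,\mathbf t_L\in\{\pm1\}^\ell$ with $\langle\mathbf t_j,\mathbf t_{j'}\rangle\le0.2\ell$ for $j\ne j'$.

For each $(j,e)$, the matrix $X$ contains:

- $3L^6$ copies of the *coded* row $(\bar x_{je},1,0,\mathbf t_j)$;
- $L^6$ copies of the *anchor* row $(0,1,1,\mathbf t_j)$.

We say that label $j$ *owns* these rows. The distribution $\pi$ is uniform on all entries. The duplication ensures that, with probability $1-o(1)$, no row is sampled twice.

The trial generates label $j'$ of a row owned by $j$ with success probability
$$\eta^\circ=\begin{cases}\sigma(-\ln2+\theta_{je})&\text{if } j'=j\text{ and the row is a copy of coded row }(j,e),\\ 1&\text{if } j'=j\text{ and the row is an anchor},\\ 0&\text{if } j'\ne j.\end{cases}$$
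Let $h_{je}$ be the fraction of copies of coded row $(j,e)$ on which the learner predicts label $j$ to be positive.

**Random systems.** The entries whose label owns their row have total mass $1/L$. By (6) and $m\le T^2L^2$,
$$m\chi^2(P_\mu\|Q)\le m\Delta^2/L\le Lg/\ln^2L .$$
By Lemma 4, the total acceptance probability is $o(1)$.

**Nearly satisfiable systems.** Condition on $\mu$ and on the encoding, and assume (4) and (5). Let column $j'$ of $W^*$ be
$$\big(w_{j'},\ -\ln2-3\Gamma,\ \Gamma,\ 3\Gamma\,\mathbf t_{j'}/\ell\big).$$
This matrix has rank at most $k+3+\ell=O(\ln L)$, and it does not depend on the sample.

A label has score $-\ln2+\theta_{je}$ on its own coded rows, and $\Gamma-\ln2$ on its own anchors. All other scores lie in $[-7\Gamma,-\Gamma]$. So we may take $\gamma=\lceil7\Gamma\rceil$, and $\eta=\sigma(XW^*)$ is within $2L^{-10}$ of $\eta^\circ$ in every entry.

It follows that the generated sample is within $o(1)$ in total variation of a true sample from this logistic problem. Also $p=(1+o(1))/(2L)$. By (2), replacing $\eta$ by $\eta^\circ$ changes every $F_1$ value by $O(L^{-9})=o(\Delta)$.

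It remains to compute $F_1$ under $\eta^\circ$. Predicting $1$ where $\eta^\circ=1$, and $0$ where $\eta^\circ=0$, cannot decrease it. Write $\sigma(-\ln2+\theta)=\frac13+\nu$, so that $\nu=\frac29\theta+O(\theta^2)$. After these corrections, $F_1$ equals
$$F(h)=\frac{2+2\operatorname{avg}h+6\operatorname{avg}(h\nu)}{3+3\operatorname{avg}h+3\operatorname{avg}\nu}=\frac23+\frac49\cdot\frac{\operatorname{avg}(h\theta)}{1+\operatorname{avg}h}+o(\Delta).$$
The error is uniform in $h$, by (5) and $\operatorname{avg}\theta^2=\Delta^2$.

The choice $h=\mathbf 1[\theta>0]$ gives $F(h)\ge\frac23+\Delta/18-o(\Delta)$. If the trial rejects, then $F(h)\le\frac23+\Delta/45+o(\Delta)$. Rejection therefore implies regret at least
$$\Delta/30-o(\Delta)\ge\Delta/40 .$$
By (7) and $m_+\ge m/(3L)$, this exceeds the bound of the theorem when $c$ is small. Hence the trial accepts whenever the learner beats that bound. ∎

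### C.3 Proof of Theorem 3

Let $g$ be the largest power of $16$ with $g^2\le G$. Take
$$T=g^2,\qquad k=1,\qquad \beta=g^{-1/4}\le2G^{-1/8},\qquad m=\beta gL^2 .$$
Draw the $\mu_{je}$ independently, equal to $+1$ with probability $\beta$. The $n=gL$ rows of $X$ are $(x_{je},1,j,j^2)$, and $\pi$ is uniform.

Let $P$ be the set of entries $((j,e),j)$ with $\mu_{je}=+1$. The trial treats exactly these entries as positive. If the learner predicts the set $\hat P$, the trial accepts when
$$F_1=\frac{2|P\cap\hat P|}{|P|+|\hat P|}>G^{-1/10}.$$
With probability $1-o(1)$ we have $|P|\ge\beta gL/2$.

**Nearly satisfiable systems.** Assume part 2 of Lemma 1. The scores
$$\langle x_{je},w_{j'}\rangle-2T\ln L\cdot(j-j')^2$$
have the form $XW^*$ with $\operatorname{rank}W^*\le2+3$. They equal $\mu_{je}$ when $j'=j$, and they are negative otherwise. The sample therefore comes from a noise-free problem with
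$$m_+=\frac{m|P|}{gL^2}\ge\frac{\sqrt g\,L}2\ge G^{1/5}L .$$
The trial accepts whenever the learner beats the stated bound.

**Random systems.** Now $X$ is independent of $\mu$. On the event $|P|\ge\beta gL/2$,
$$F_1\le\frac{4|P\cap\Omega|}{\beta gL}+\frac{2|(P\cap\hat P)\setminus\Omega|}{\max(|\hat P|,1)} .$$
Each entry is sampled with probability at most $m/(nL)=\beta$, independently of $\mu$. So the first term has mean at most $4\beta$.

Given the learner's input and coins, each unsampled entry is positive with probability at most $\beta$. So the second term has mean at most $2\beta$. By Markov's inequality, a trial accepts with probability at most $6\beta G^{1/10}+o(1)=o(1)$. There are only $20$ trials. ∎

### C.4 Proof of Theorem 4

Let $s\ge1$ be the least integer with $2^{2rs}\ge m/L$. Take
$$T=2^{rs},\qquad g=2^{(r-1)s},\qquad k=r-1 .$$
Then $(g/T)^k=1/g$, and $2g\le T\le2^r\sqrt{m/L}\le G$ for large $L$. Lemma 1 applies, and
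$$\Delta=\frac{T^{-(r+1)/(2r)}}{\lceil\ln L\rceil}\ge\frac{c_r}{\ln L}\Big(\frac Lm\Big)^{\frac14+\frac1{4r}} .$$

Let $X$ contain $L^6$ copies of each $\bar x_{je}$. Let $\pi$ be uniform on the entries that pair a copy of $\bar x_{je}$ with label $j$. The trial makes such an entry positive with probability $\sigma(\theta_{je})$, and defines $h$ as in Section C.2.

**Random systems.** By (6) and $m\le T^2L$, we have $m\chi^2(P_\mu\|Q)\le m\Delta^2\le Lg/\ln^2L$. Lemma 4 applies.

**Nearly satisfiable systems.** By (4), the matrix with columns $w_j$ defines a logistic problem of rank at most $r$ with $\gamma=1$. The generated sample has the law of that problem.

Since $2\sigma(\theta)-1=\theta/2+O(\theta^2)$, the accuracy equals $\frac12\operatorname{avg}(h\theta)+O(\Delta^2)$ plus a term independent of $h$. By (5), rejection implies regret at least
$$\tfrac12\big(\tfrac14-\tfrac1{20}\big)\Delta-O(\Delta^2)\ge\Delta/40 .$$
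After adjusting $c_r$, the trial accepts whenever the learner beats the stated bound. ∎
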